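\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Product Law for Model Selection in Cointegrating Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adaptive Lasso with ridge weights in a Gaussian cointegrating regression with $T$ observations, $n_1$ candidate $I(1)$ variables and $n_2$ candidate $I(0)$ variables, where $\max(n_1,n_2)\ge 2T$. We ask whether irrelevant stationary candidates, independent of everything else, can prevent the selection of the integrated variables. They can. Under a mild correlation condition on the $I(1)$ candidates, the estimator can be tuned to be model selection consistent if and only if $n_1(n_1+n_2)=o(T^2)$. We also find the exact order of a second threshold, beyond which every tuning fails with probability tending to one. Between the thresholds, the selection probability under an explicit tuning converges to a probability given by a spurious regression. Finally, a ridge penalty that depends on the order of integration gives the oracle property for all sub-linear $n_1$ and polynomial $n_2\ge2T$.
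\end{abstract}

\section{Introduction}

Large economic data sets mix trending series with stationary ones, and a regression built from them may have more candidate variables than observations. Shrinkage is the usual response. The Lasso \citep{tib} finds the right variables only under an irrepresentable condition \citep{zy}, which bounds the coefficients from regressing each irrelevant variable on the relevant ones. The adaptive Lasso \citep{zou} relaxes this requirement by weighting the penalty with an initial estimate. The weights matter especially for integrated regressors. For these, the coefficients in question come from a spurious regression, and their limit law is unbounded \citep{phillips}.

\citet{mendes} extends the adaptive Lasso to cointegrating regressions, with one regularization parameter for the $I(1)$ variables and another for the $I(0)$ variables. The two groups receive separate budgets: the number $n_1$ of integrated candidates is sub-linear in the sample size $T$, and the number $n_2$ of stationary candidates is polynomial. The theory takes the behavior of the weights as a hypothesis, through a Weak Irrepresentable Condition, and ridge regression is proposed as the way to obtain them.

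Later work has not determined when this proposal succeeds. \citet{sw} justify ridge weights in an error correction model with far fewer variables than observations, and conjecture that they are suitable more generally. The adaptive Lasso results of \citet{lsg}, \citet{gp} and \citet{rs} keep the dimension fixed. With more unit root regressors than observations, \citet{wijler} and \citet{ms} bound the estimation error of the Lasso. In that setting \citet{clms} prove oracle properties for folded concave penalties, and show that cointegration among the regressors can make the Lasso inconsistent. Outside the time series literature, \citet{zjl} give sufficient conditions for ridge weights. We know of no necessary and sufficient condition on the dimensions when integrated regressors are present.

Our question is whether the two budgets are really separate. \emph{Can irrelevant stationary candidates, independent of all other variables, spoil the selection of the integrated variables?} One would expect not, since the two groups are asymptotically orthogonal and are penalized separately. We show that they can, and that with $n=n_1+n_2$ the outcome is governed by the effective sample size
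\[
N=T\sqrt{n_1/n}.
\]
Under the conditions stated below, consistent selection is possible exactly when $N/n_1\to\infty$, that is, when $n_1n=o(T^2)$. Selection fails with probability tending to one exactly when $N=o((\log n_1)^{1+1/\rho})$, where $\rho$ is the exponent of the weights. The negative statements hold simultaneously for all values of the ridge parameter and the two Lasso parameters. There is no cointegration among our regressors, so the cause differs from the one found by \citet{clms}.

The heuristic is as follows. Many independent noise columns act as an additional ridge penalty, as observed by \citet{kls} and \citet{bllt}. Here that penalty has size about $n_2$, and no non-negative ridge parameter removes it. The integrated candidates have total variance about $n_1T^2/i^2$ at the $i$th frequency, so only about $N$ frequencies survive. Separating $n_1$ correlated trends takes many more than $n_1$ frequencies. With fewer, some irrelevant variable keeps a weight comparable to those of the relevant ones, and its spurious coefficient overcomes that weight with positive probability.

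The reduction to the leading frequencies follows the idea used for restricted eigenvalues by \citet{ms}. Our approximation of the ridge estimator has the form familiar from random matrix theory; see \citet{azp} and \citet{mh} for dependent observations in proportional dimensions. We need it coordinate by coordinate, for arbitrary ratios of the dimensions and with a unit root. We derive it by the group invariance method of \citet{pv}.

Section \ref{model} describes the estimator and Section \ref{asymp} states the theorems. Section \ref{examples} works out examples and Section \ref{conclusion} concludes. The theorems are proved in the appendix.

\section{Penalized Cointegration}\label{model}

The observations, for $t=1,\dots,T$, satisfy
\[
y_t=\beta_0'x_t+\gamma_0'z_t+u_t,\qquad x_t=x_{t-1}+v_t,\qquad x_0=0,
\]
with $x_t\in\R^{n_1}$ and $z_t\in\R^{n_2}$. In matrix form $Y=X\beta_0+Z\gamma_0+U$, and $\bs x_j,\bs z_j$ are the columns of $X,Z$. The non-zero coefficients are the first $q_1$ entries $\beta_0(1)$ of $\beta_0$ and the first $q_2$ entries $\gamma_0(1)$ of $\gamma_0$. The corresponding columns form $W(1)=(X(1),Z(1))$. Put $q=q_1+q_2$, $\theta=(\beta',\gamma')'$ and $\ell=\log n_1$.

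\begin{assumption}[DGP]\label{a:dgp}
The processes $\{v_t\},\{z_{1t}\},\dots,\{z_{n_2t}\},\{u_t\}$ are mutually independent, centered, stationary and Gaussian. Their spectral densities are $f_v\Sigma,f_z,\dots,f_z,f_u$, where $f_v,f_z,f_u$ are fixed, continuous, strictly positive functions on $[-\pi,\pi]$. The matrix $\Sigma$ is the leading $n_1\times n_1$ block of a fixed infinite symmetric matrix $\Sigma^\infty$ with spectrum in $[\tau_*,\tau^*]\subset(0,\infty)$.
\end{assumption}

The initial estimator minimizes $\|Y-X\beta-Z\gamma\|^2+\mu(\|\beta\|^2+\|\gamma\|^2/\alpha)$. Thus
\begin{equation}\label{eq:ridge}
\beta^*=X'PY,\qquad\gamma^*=\alpha Z'PY,\qquad P=(XX'+R)^{-1},\qquad R=\alpha ZZ'+\mu I.
\end{equation}
We allow any $\mu\ge0$ in \eqref{eq:ridge}. The sequence $\alpha=\alpha_T>0$ is deterministic. Ordinary ridge regression, as in \citet{mendes}, has $\alpha=1$. For a fixed $0<\rho\le1$ and $\lambda_1,\lambda_2>0$, the adaptive Lasso $\hat\theta$ minimizes
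\begin{equation}\label{eq:lasso}
\|Y-X\beta-Z\gamma\|^2+\lambda_1\sum_{j=1}^{n_1}\frac{|\beta_j|}{|\beta_j^*|^\rho}+\lambda_2\sum_{j=1}^{n_2}\frac{|\gamma_j|}{|\gamma_j^*|^\rho}.
\end{equation}
A coefficient whose initial estimate is zero is set to zero.

\begin{assumption}[Dimensions]\label{a:dim}
(i) The numbers $q_1\ge1$, $q_2\ge0$ and the non-zero coefficients are fixed. (ii) As $T\to\infty$, $n_1\to\infty$, and $n_2$ is bounded by a power of $T$. (iii) Either $\alpha=1$ and $\max(n_1,n_2)\ge2T$, or $n_2\ge2T$ and $\alpha\ge T/n_2$.
\end{assumption}

We write $\hat\theta=_s\theta_0$ when the two vectors have the same signs, zeros included.

\begin{definition}[Best Selection Probability]
Let $\pi_T$ be the probability that there exist $\mu\ge0$ and $\lambda_1,\lambda_2>0$ for which some minimizer of \eqref{eq:lasso} satisfies $\hat\theta=_s\theta_0$.
\end{definition}

No rule for choosing $(\mu,\lambda_1,\lambda_2)$, including generalized cross-validation, succeeds with probability above $\pi_T$.

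Let $\hat\theta^{\rm ols}$ be the least squares estimator on $W(1)$, and let $M$ be the projection on the orthogonal complement of $W(1)$. Define
\[
F=\left(W(1)(W(1)'W(1))^{-1},\ MU/T\right),\qquad\eta_j=F'\bs x_j\in\R^{q+1}.
\]
The signs cannot be recovered if a relevant ridge coefficient is zero. Otherwise let $w=(w_X',w_Z',T)'$, where
\[
w_X=\frac{\lambda_1}{2}\left(\frac{\sgn(\beta_{0k})}{|\beta_k^*|^{\rho}}\right)_{k\le q_1},\qquad
w_Z=\frac{\lambda_2}{2}\left(\frac{\sgn(\gamma_{0k})}{|\gamma_k^*|^{\rho}}\right)_{k\le q_2},
\]
and put $\tilde\theta=\hat\theta^{\rm ols}-(W(1)'W(1))^{-1}(w_X',w_Z')'$. The next lemma is standard.

\begin{lemma}[KKT Conditions]\label{l:kkt}
A minimizer with the signs of $\theta_0$ exists if and only if $\tilde\theta=_s\theta_0(1)$ and
\begin{subequations}
\begin{align}
|\eta_j'w|\,|\beta_j^*|^\rho&\le\lambda_1/2,\qquad q_1<j\le n_1,\label{eq:kx}\\
|\bs z_j'Fw|\,|\gamma_j^*|^\rho&\le\lambda_2/2,\qquad q_2<j\le n_2.\label{eq:kz}
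\end{align}
\end{subequations}
Its non-zero part is $\tilde\theta$. If the inequalities are strict, it is the only minimizer.
\end{lemma}

\begin{proof}
The first order conditions for the relevant variables give $\tilde\theta$, whose residual is $Fw$. The inequalities are the remaining subgradient conditions. All minimizers have the same residual, so strict inequalities force them all to vanish on the irrelevant variables. Finally, $W(1)$ has full column rank almost surely.
\end{proof}

To describe the weights, let
\[
\nu=\nu_\mu=n_1+\alpha n_2+\mu,\qquad N_\mu=T\sqrt{n_1/\nu},\qquad D=D_\mu=\min(N_\mu,n_1),\qquad N=N_0,
\]
and define the population ridge path
\[
g(s)=\Sigma\{s\Sigma+(1-s)I\}^{-1}\beta_0,\qquad0\le s\le1.
\]
It joins the vector of marginal covariances $g(0)=\Sigma\beta_0$ to $g(1)=\beta_0$.

Below, $c$ and $C$ are positive constants that do not depend on $T$ or $\mu$ and may change between lines. The symbol $\asymp$ denotes two-sided bounds with such constants, in the positive semidefinite order for matrices. We abbreviate ``with probability approaching one'' to w.p.a.1.

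\begin{proposition}\label{p:ridge}
Under Assumptions \ref{a:dgp} and \ref{a:dim}, let $\mu$ be a deterministic sequence with $N_\mu\ge\ell$. There is a random $s\in(0,1)$ such that, w.p.a.1,
\begin{equation}\label{eq:s}
s\asymp D/n_1,\qquad1-s\asymp\min(1,n_1^2/N_\mu^2),
\end{equation}
and
\[
\max_{j\le n_1}\left|\beta_j^*/s-g_j(s)\right|\le C\sqrt{\ell/D}.
\]
\end{proposition}

The common factor $s$ can be absorbed in $\lambda_1$, but the change of direction from $\beta_0$ to $g(s)$ cannot. Two conditions on the path will be used, each only where stated. Let $\Sigma_{11}$ be the leading $q_1\times q_1$ block of $\Sigma^\infty$ and let $\Sigma^\infty_{21}$ be the block below it.

\begin{assumption}[Correlated Candidates]\label{a:link}
$\Sigma^\infty_{21}\{s\Sigma_{11}+(1-s)I\}^{-1}\beta_0(1)\ne0$ for all $0\le s<1$.
\end{assumption}

\begin{assumption}[No Cancellation]\label{a:nc}
$\liminf_{T}\min_{k\le q_1}\min_{0\le s\le1}|g_k(s)|>0$.
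\end{assumption}

When $q_1=1$, Assumption \ref{a:nc} always holds. Assumption \ref{a:link} then says only that the innovations of the relevant $I(1)$ variable are correlated with those of at least one irrelevant $I(1)$ variable.

\section{Model Selection Thresholds and Oracle Property}\label{asymp}

The positive results use deterministic tuning parameters of the form
\begin{equation}\label{eq:tune}
0\le\mu=O(n_1+\alpha n_2),\qquad\lambda_1=2t_1(D/n_1)^\rho,\qquad\lambda_2=2t_2(\alpha T/\nu)^\rho.
\end{equation}
We call \eqref{eq:tune} with $t_1=T^{3/2}$ and $t_2=T^{3/4}$ the \emph{reference tuning}. The relation $t_1=t_2^2$ is the one that \citet{mendes} suggests for the two penalties.

\begin{theorem}[Model Selection Consistency]\label{t:one}
Let Assumptions \ref{a:dgp} and \ref{a:dim} hold.
\begin{enumerate}
\item[(a)] If $N/n_1\to\infty$, then $\Pr(\hat\theta=_s\theta_0)\to1$ under the reference tuning.
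\item[(b)] If Assumption \ref{a:link} holds and $N=O(n_1)$, then $\limsup\pi_T<1$.
\end{enumerate}
\end{theorem}

All our results also apply along subsequences. Hence, under Assumption \ref{a:link},
\begin{equation}\label{eq:law}
\pi_T\to1\quad\Longleftrightarrow\quad n_1(n_1+\alpha n_2)=o(T^2).
\end{equation}
No logarithmic factor separates the two directions. The next theorem describes what happens when the condition in \eqref{eq:law} fails. Let $B_1,B_2,\dots$ be Brownian motions with covariance $\Sigma^\infty$ and let $B=(B_1,\dots,B_{q_1})'$. Put
\[
m_j=\sum_{k\le q_1}\Sigma^\infty_{jk}\beta_{0k},\qquad\bar w=\left(\sgn(\beta_{0k})|m_k|^{-\rho}\right)_{k\le q_1}.
\]

\begin{theorem}[Partial and Complete Failure]\label{t:two}
Let Assumptions \ref{a:dgp} and \ref{a:dim} hold.
\begin{enumerate}
\item[(a)] If $N/\ell^{1+1/\rho}\to0$, then $\pi_T\to0$.
\end{enumerate}
Suppose further that Assumption \ref{a:nc} holds and that the reference tuning is used.
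\begin{enumerate}
\item[(b)] If $\liminf N/\ell^{1+1/\rho}>0$, then $\liminf\Pr(\hat\theta=_s\theta_0)>0$.
\item[(c)] If $N/\ell^{1+1/\rho}\to\infty$ and $N/n_1\to0$, then
\begin{equation}\label{eq:limit}
\Pr(\hat\theta=_s\theta_0)\to\Pr\left(\sup_{j>q_1}|m_j|^\rho\left|\bar w'\Big(\int_0^1BB'\Big)^{-1}\int_0^1BB_j\right|\le1\right).
\end{equation}
\item[(d)] If $N/\ell^{1+1/\rho}\to\infty$ and $\Sigma^\infty_{21}=0$, then $\Pr(\hat\theta=_s\theta_0)\to1$.
\end{enumerate}
\end{theorem}

The reference tuning biases the non-zero estimates. In the consistent range, smaller penalties remove this bias.

\begin{theorem}[Oracle Property]\label{t:three}
Let Assumptions \ref{a:dgp} and \ref{a:dim} hold. Suppose that $N/n_1\to\infty$ and $(n_1+\alpha n_2)(\log T)^{1+1/\rho}=o(T^2)$. Use \eqref{eq:tune} with $t_1=\delta_TT$ and $t_2=\delta_T\sqrt T$, where $\delta_T\to0$ slowly enough that
\[
\frac{n_1^2}{N^2}+\frac{\ell^{1+1/\rho}}{n_1}+\frac{\nu(\log T)^{1+1/\rho}}{T^2}=o(\delta_T^{2/\rho}).
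\]
Then $\Pr(\hat\theta=_s\theta_0)\to1$, and
\[
T(\hat\beta(1)-\hat\beta^{\rm ols})=o_p(1),\qquad\sqrt T(\hat\gamma(1)-\hat\gamma^{\rm ols})=o_p(1).
\]
\end{theorem}

\section{Examples}\label{examples}

\subsection{Two covariance structures}

The simulations of \citet{mendes} use $\Sigma_{ij}=r^{|i-j|}$ with $0<r<1$ and positive $\beta_0(1)$. Assumptions \ref{a:link} and \ref{a:nc} both hold for this choice. Indeed, $sI+(1-s)\Sigma^{-1}$ is positive definite with non-positive off-diagonal entries. Its inverse therefore has non-negative entries, and the diagonal of the inverse is at least $\min(1,\tau_*)$. Applied to $\beta_0$, this inverse gives $g(s)$, which proves Assumption \ref{a:nc}. The same argument for $\Sigma_{11}$ proves Assumption \ref{a:link}, because the first row of $\Sigma^\infty_{21}$ is $r$ times the last row of $\Sigma_{11}$.

Next let $q_1=1$, and let $\Sigma^\infty$ be the identity except for a correlation $r\ne0$ between the first two variables. The limit in \eqref{eq:limit} is
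\[
\Pr\left(\big|r+\sqrt{1-r^2}\,\chi\big|\le|r|^{-\rho}\right)\in(0,1),
\]
where $\chi$ has the limit law of the slope, without intercept, between two independent standard random walks. A single correlated candidate is thus enough for inconsistency.

\subsection{Ordinary ridge weights}

Let $\alpha=1$, $n_1\asymp T^{d_1}$ and $n_2\asymp T^{d_2}$, with $d_1>0$ and $d_2>1$. Under Assumptions \ref{a:dgp}--\ref{a:nc} there are three cases.
\begin{center}
\begin{tabular}{ll}
\hline
Exponents&Best selection probability $\pi_T$\\
\hline
$d_2<2-d_1$&tends to one\\
$2-d_1\le d_2<2+d_1$&stays away from zero and one\\
$d_2\ge2+d_1$&tends to zero\\
\hline
\end{tabular}
\end{center}
All three occur with sub-linear $n_1$ and polynomial $n_2$. Appending independent stationary noise to the list of candidates can therefore move the limit of $\pi_T$ from one to zero.

There can also be too few integrated candidates. Take $\Sigma=I$ and $n_2=T^3$. By Theorem \ref{t:two}, $\pi_T\to0$ when $n_1\asymp T^{1/2}$, whereas $\pi_T\to1$ when $n_1\asymp T^2$. Here appending irrelevant random walks restores consistency.

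\subsection{Choosing the ridge penalty}

Suppose $n_2\ge2T$. It is natural to divide $X$ by $T$ and $Z$ by $\sqrt T$ before the ridge step, so that all columns have comparable lengths. This amounts to $\alpha=T$, and then the condition in \eqref{eq:law} never holds.

The opposite adjustment works. With $\alpha=T/n_2$, the condition in \eqref{eq:law} becomes $n_1=o(T)$, and the additional dimension condition of Theorem \ref{t:three} follows from it. Penalizing the stationary coefficients $n_2/T$ times more heavily in the ridge step therefore gives the oracle property for every sub-linear $n_1$ and polynomial $n_2\ge2T$.

\section{Conclusion}\label{conclusion}

With ordinary ridge weights, the numbers of integrated and stationary candidates are subject to a joint constraint, $n_1(n_1+n_2)=o(T^2)$. The separate budgets proposed by \citet{mendes} can be attained, once the ridge penalty accounts for the number of stationary candidates.

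Our proofs use Gaussian data, a fixed number of relevant variables, and stationary candidates that are independent of each other and of the integrated ones. The negative results are counterexamples within any wider class of models, but we do not claim the positive results beyond Assumption \ref{a:dgp}. The theorems concern weights computed once from a ridge regression. They do not cover other initial estimators or algorithms that update the weights.

\appendix
\section{Proof of theorems \ref{t:one}, \ref{t:two} and \ref{t:three}}

Assumptions \ref{a:dgp} and \ref{a:dim} hold throughout. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Write $\xi=Z\gamma_0+U$. By Assumption \ref{a:dim}(iii) and $\nu\ge n_1$,
\begin{equation}\label{eq:nu}
\nu\ge\max(T,\alpha T),\qquad N_\mu\le T,\qquad T/\nu\le D/n_1.
\end{equation}

Each scalar stationary series has a $T\times T$ covariance matrix $\asymp I$. We have $\E\bs x_j\bs x_k'=\Sigma_{jk}K$ with $K\asymp LL'$, where $L$ is the lower triangular matrix of ones. The eigenvalues of $LL'$ are $\{4\sin^2((2i-1)\pi/(4T+2))\}^{-1}$. Hence the decreasing eigenvalues of $K$ satisfy
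\[
\kappa_i\asymp T^2/i^2,\qquad1\le i\le T.
\]
Let $\psi_i$ be corresponding orthonormal eigenvectors, and put $\|e\|_K^2=e'Ke$.

We use summation by parts in the following form. If $p_i\ge0$ and $\sum_{i\le k}p_i\le\Lambda k$ for all $k\le T$, then $\sum c_ip_i\le\Lambda\sum c_i$ for every non-increasing sequence $c_i\ge0$. The same holds with both upper bounds replaced by lower bounds. The choice $c_i=\min(\kappa_i,\kappa_k)$ gives
\begin{equation}\label{eq:abel}
\sum_{i\ge k}\kappa_ip_i\le C\Lambda T^2/k.
\end{equation}

\subsection{The spurious regression coefficients}

Let $\mathcal F=\sigma(X(1),Z,U)$ and $V=F'KF$. Let $b_j$ be the first $q_1$ entries of $\eta_j$, and $V_{11}$ the leading $q_1\times q_1$ block of $V$. Partition $\Sigma$ after its first $q_1$ rows and columns, and put
\[
\bar b_j=\Sigma_{11}^{-1}(\Sigma_{kj})_{k\le q_1},\qquad\tilde\Sigma=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.
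\]
Then $\sum_j\|\bar b_j\|^2\le C$ and $\tau_*I\preceq\tilde\Sigma\preceq\tau^*I$. Given $\mathcal F$, the columns $\bs x_j$, $j>q_1$, are jointly Gaussian with means $X(1)\bar b_j$ and covariance $\tilde\Sigma\otimes K$. Therefore
\begin{equation}\label{eq:eta}
(\eta_j)_{j>q_1}\mid\mathcal F\ \mbox{ is Gaussian with means }(\bar b_j',0')'\mbox{ and covariance }\tilde\Sigma\otimes V.
\end{equation}

\begin{lemma}\label{l:V}
\begin{enumerate}
\item[(a)] The first $q_1$ rows and columns of $(W(1)'W(1))^{-1}$ are $O_p(T^{-2})$, and the other entries are $O_p(T^{-1})$.
\item[(b)] $V$ and $V^{-1}$ are $O_p(1)$. For every $\delta>0$, $\liminf\Pr(\|V_{11}\|\le\delta)>0$.
\item[(c)] $b_j\Rightarrow(\int BB')^{-1}\int BB_j$, jointly for finitely many $j$.
\item[(d)] $\max_{j>q_1}\|\eta_j\|=O_p(\sqrt\ell)$, and for deterministic $c_j\ge0$,
\[
\E\Big[\max_{j>q_1}c_j^\rho\|\eta_j\|\ \Big|\ \mathcal F\Big]\le C(1+\|V\|^{1/2})\Big(\sum_jc_j^2\Big)^{\rho/2}.
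\]
\end{enumerate}
\end{lemma}

\begin{proof}
The invariance principle holds for any fixed number of our series, since they are Gaussian with continuous spectral densities. Let $\Delta=\diag(T^{-2}I_{q_1},T^{-1}I_{q_2})$ and
\[
\Xi=W(1)'W(1)\Delta=\begin{pmatrix}X(1)'X(1)/T^2&X(1)'Z(1)/T\\Z(1)'X(1)/T^2&Z(1)'Z(1)/T\end{pmatrix}.
\]
The diagonal blocks converge in law to positive multiples of $\int BB'$ and of $I$. The upper right block is $O_p(1)$ and the lower left block is $O_p(T^{-1})$. Thus $\Xi^{\pm1}=O_p(1)$. Parts (a) and (c) follow, because $(W(1)'W(1))^{-1}=\Delta\Xi^{-1}$ is symmetric and $Z(1)'\bs x_j=O_p(T)$.

With $F_0=(W(1)\Delta,U/T)$ we have
\[
F=F_0\begin{pmatrix}\Xi^{-1}&-\Xi^{-1}W(1)'U/T\\0&1\end{pmatrix}.
\]
The last matrix and its inverse are $O_p(1)$. Up to positive scale factors, $F_0'LL'F_0$ converges in law to the Gram matrix in $L^2[0,1]$ of the components of
\[
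t\mapsto\Big(\int_t^1B,\ B_z(1)-B_z(t),\ B_u(1)-B_u(t)\Big),
\]
where $B,B_z,B_u$ are independent non-degenerate Brownian motions. These components are almost surely linearly independent, so $V^{\pm1}=O_p(1)$. Moreover, $\|K\|\le CT^2$ gives $\|V_{11}\|\le C\|(\Xi^{-1})_{11}\|$. This bound converges in law to a multiple of $1/\lambda_{\min}(\int BB')$. The limit is below any $\delta>0$ with positive probability, since Wiener measure has full support. This proves (b).

The first claim of (d) is the Gaussian maximal inequality applied to \eqref{eq:eta}. For the second, bound the maximum by $(\sum_jc_j^2\|\eta_j\|^{2/\rho})^{\rho/2}$ and use Jensen's inequality.
\end{proof}

\subsection{The ridge estimator}

We may write $X=X_0O\Sigma^{1/2}$, where $X_0$ has independent $N(0,K)$ columns and $O$ is Haar distributed on $SO(n_1)$, independently of $\mathcal G=\sigma(X_0,Z,U)$. Let $H=X'PX$, so that $0\preceq H\preceq I$. Let $P_j=(P^{-1}-\alpha\bs z_j\bs z_j')^{-1}$.

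\begin{lemma}\label{l:event}
There is an event $\mathcal E\in\mathcal G$ with $\Pr(\mathcal E)\to1$ on which $\|\xi\|^2\le CT$ and the following hold for every $O$ and every $\mu\ge0$.
\begin{enumerate}
\item[(a)] $R\preceq C\nu I$, \ $n_1K+R\asymp n_1K+\nu I$, \ and \ $P^{-1}\asymp P_j^{-1}\asymp X_0X_0'+\nu I$ for all $j\le n_2$.
\item[(b)] If $N_\mu\ge1$, then $\tr H\asymp D$ and $\tr(I-H)\asymp n_1\min(1,n_1^2/N_\mu^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\xi$ is a chi-square tail bound. The singular values of a $k\times m$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{ds}. So the following hold w.p.a.1.
\begin{itemize}
\item $\alpha ZZ'\preceq C\alpha(n_2+T)I\preceq C\nu_0I$.
\item If $n_2\ge2T$, then $ZZ'\succeq cn_2I$. This remains true after deleting any one column, by a union bound over the polynomially many columns.
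\item If $n_1\ge2T$, then $X_0X_0'\succeq cn_1K\succeq cn_1I$.
\end{itemize}
If $n_1<2T$, then $n_2\ge2T$ and $n_1\le2\alpha n_2$, so $R\asymp\nu I$. If $n_2<2T$, then $\alpha=1$ and $n_1\ge2T$, so $\nu\le2n_1+\mu$. In the remaining case both lower bounds are available. Since $XX'\asymp X_0X_0'$, part (a) follows in every case.

For (b), write $X_0=\sum_i\sqrt{\kappa_i}\psi_iG_i'$ with independent $G_i\sim N(0,I_{n_1})$. Let $\omega_1\ge\dots\ge\omega_{n_1}$ be the eigenvalues of $X_0'X_0=\sum_i\kappa_iG_iG_i'$. By chi-square tail bounds, w.p.a.1 $\sum_{i\le k}\|G_i\|^2\le2n_1k$ for all $k$. By interlacing and \eqref{eq:abel},
\[
\sum_{i\ge k}\omega_i\le\sum_{i\ge k}\kappa_i\|G_i\|^2\le Cn_1T^2/k.
\]
Taking $k=\lceil i/2\rceil$ gives $\omega_i/\nu\le CN_\mu^2/i^2$ for all $i$.

Now let $m=\min(\lfloor n_1/2\rfloor,T)$. The smallest singular value of $(G_1,\dots,G_m)$ is at least $c\sqrt{n_1}$ w.p.a.1. Since $X_0'X_0\succeq\kappa_i\sum_{k\le i}G_kG_k'$, we get $\omega_i/\nu\ge cN_\mu^2/i^2$ for $i\le m$. If $2n_1\le T$, the same argument with $G_1,\dots,G_{2n_1}$ gives $\omega_{n_1}/\nu\ge cN_\mu^2/n_1^2$. None of these events depends on $\mu$.

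By (a) and $1\le N_\mu\le T$,
\[
\tr H=\tr(PXX')\asymp\sum_i\frac{\omega_i}{\omega_i+\nu}\asymp D.
\]
If $n_1\ge2T$, then $\tr H\le T\le n_1/2$ and $N_\mu\le n_1$, which gives the second claim. Otherwise $R\asymp\nu I$ and $I-H=(I+X'R^{-1}X)^{-1}$, so
\[
\tr(I-H)\asymp\sum_{i\le n_1}(1+\omega_i/\nu)^{-1}.
\]
The terms with $i\ge n_1/2$ give the lower bound. The upper bound is trivial if $N_\mu<2n_1$. If $N_\mu\ge2n_1$, then $2n_1\le T$ and it follows from the bound on $\omega_{n_1}$.
\end{proof}

In the next lemma and its proof, expectations and the $L^p$ norms $\|\cdot\|_{L^p}$ are conditional on $\mathcal G$.

\begin{lemma}\label{l:ridge}
On $\mathcal E$, for each $\mu$ with $N_\mu\ge1$, there is a $\mathcal G$-measurable $s=s_\mu\in(0,1)$ satisfying \eqref{eq:s} such that, for all deterministic unit vectors $a$ and all $p\ge2$,
\[
\|a'\{\beta^*/s-g(s)\}\|_{L^p}\le C\left(\sqrt{p/D}+p/D\right),\qquad\|a'Ha\|_{L^2}\le Cs.
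\]
\end{lemma}

\begin{proof}
Haar measure on $SO(n_1)$, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $O(1/n_1)$ \citep[Theorem 5.16]{meckes}. By \citet{as}, every Lipschitz function $f$ therefore satisfies
\begin{equation}\label{eq:lsi}
\|f-\E f\|_{L^p}\le C\sqrt{p/n_1}\,\big\||\nabla f|\big\|_{L^p},\qquad p\ge2.
\end{equation}

\emph{Derivatives.} Write $\beta^*=H\beta_0+\zeta$ with $\zeta=X'P\xi$. Then
\begin{equation}\label{eq:zeta}
\|\zeta\|^2\le\xi'P\xi\le CT/\nu\le CD/n_1.
\end{equation}
For antisymmetric $A$, differentiate along $Oe^{tA}$ at $t=0$. With $\tilde A=\Sigma^{-1/2}A\Sigma^{1/2}$ we have $\dot X=X\tilde A$, and hence
\begin{equation}\label{eq:der}
\dot H=(I-H)\tilde A'H+H\tilde A(I-H),\qquad\dot\zeta=(I-H)\tilde A'\zeta-H\tilde A\zeta.
\end{equation}
So for unit vectors $a,\tilde a$, the function $\|Ha\|$ is $C$-Lipschitz and
\begin{equation}\label{eq:grad}
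|\nabla(a'H\tilde a)|\le C(\|Ha\|+\|H\tilde a\|),\qquad|\nabla(a'\zeta)|\le C\|\zeta\|.
\end{equation}

\emph{The mean.} Use coordinates in an orthonormal eigenbasis $\bs e_i$ of $\Sigma$, with eigenvalues $\sigma_i$. Let $\Upsilon$ change the signs of two basis vectors. Replacing $O$ by $O\Upsilon$ preserves its law and maps $(H,\zeta)$ to $(\Upsilon H\Upsilon,\Upsilon\zeta)$. Thus, for $n_1\ge3$, $\E\zeta=0$ and $\E H=\diag(h_1,\dots,h_{n_1})$.

Put $h^*=\max_ih_i$. Since $H^2\preceq H$, we have $\E\|Ha\|^2\le h^*$. By \eqref{eq:lsi} and \eqref{eq:grad},
\begin{equation}\label{eq:var}
\mathrm{var}(a'H\tilde a)\le Ch^*/n_1.
\end{equation}
For $i\ne k$ take $A=\sqrt{\sigma_i\sigma_k}(\bs e_i\bs e_k'-\bs e_k\bs e_i')$, so that $\tilde A=\sigma_k\bs e_i\bs e_k'-\sigma_i\bs e_k\bs e_i'$. Invariance of Haar measure gives $\E\dot H_{ik}=0$. By \eqref{eq:der} this reads
\[
\E\left[\sigma_kH_{ii}(1-H_{kk})-\sigma_i(1-H_{ii})H_{kk}+(\sigma_i-\sigma_k)H_{ik}^2\right]=0.
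\]
Together with \eqref{eq:var}, this yields
\[
|\sigma_kh_i(1-h_k)-\sigma_i(1-h_i)h_k|\le Ch^*/n_1,
\]
which also holds for $i=k$. Define
\[
\bar h=\frac1{n_1}\sum_kh_k,\qquad\tilde h=\frac1{n_1}\sum_k\sigma_k(1-h_k),\qquad s=\frac{\bar h}{\bar h+\tilde h}.
\]
Since $\tilde h\asymp1-\bar h$, we have $s\asymp\bar h$ and $1-s\asymp1-\bar h$. Lemma \ref{l:event}(b) now gives \eqref{eq:s}. Averaging the last inequality over $k$ and dividing by $\tilde h+\sigma_i\bar h\ge\tau_*$ gives
\[
\left|h_i-\frac{s\sigma_i}{s\sigma_i+1-s}\right|\le Ch^*/n_1.
\]
For large $n_1$ it follows that $h^*\le Cs$, and then that $\|\E\beta^*-sg(s)\|\le Cs/n_1$.

\emph{The fluctuations.} By \eqref{eq:lsi}, the $L^p$ norm of $\|Ha\|$ is at most $C(\sqrt s+\sqrt{p/n_1})$. Combining this with \eqref{eq:lsi}, \eqref{eq:zeta} and \eqref{eq:grad},
\[
\|a'(\beta^*-\E\beta^*)\|_{L^p}\le C\sqrt{p/n_1}\left(\sqrt s+\sqrt{p/n_1}\right).
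\]
Division by $s\asymp D/n_1$ proves the first claim. The second follows from \eqref{eq:var}, $h^*\le Cs$ and $s\ge c/n_1$.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:ridge}]
Apply Lemma \ref{l:ridge} to each coordinate with $p=2\ell$, and note that $D\ge\ell$. A variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}=n_1^{-2}$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{l:gamma}
Let $\mu$ be deterministic with $N_\mu\to\infty$, and put $\epsilon_T=\sqrt D/N_\mu\to0$. Then
\[
\max_{k\le q_2}|\gamma_k^*|^{-1}=O_p\Big(\frac{\nu}{\alpha T}\Big),\qquad\max_{j>q_2}|\gamma_j^*|=O_p\Big(\frac{\alpha T}{\nu}\,\epsilon_T\sqrt{\log T}\Big).
\]
\end{lemma}

\begin{proof}
Let $Y_j=Y-\bs z_j\gamma_{0j}$ and $Q_j=\bs z_j'P_j\bs z_j$. The Sherman--Morrison formula gives
\[
\gamma_j^*=\alpha\,\frac{Q_j\gamma_{0j}+\bs z_j'P_jY_j}{1+\alpha Q_j}.
\]
There are at most $q_2+1$ distinct vectors $Y_j$. By Lemmas \ref{l:event} and \ref{l:ridge} and \eqref{eq:nu}, uniformly in $j$,
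\[
\|P_jY_j\|^2\le\frac C\nu Y_j'PY_j\le\frac C\nu\Big(\beta_0'H\beta_0+\frac{\|\xi-\bs z_j\gamma_{0j}\|^2}{\nu}\Big)=O_p\Big(\frac{D}{n_1\nu}\Big)=O_p\Big(\frac{T^2\epsilon_T^2}{\nu^2}\Big).
\]
The Gaussian vector $\bs z_j$ is independent of $P_jY_j$. So $|\bs z_j'P_jY_j|/\|P_jY_j\|$ is $O_p(1)$ for fixed $j$, and its maximum over $j$ is $O_p(\sqrt{\log T})$. This proves the second claim.

For $k\le q_2$ we have $\alpha Q_k=O_p(\alpha T/\nu)=O_p(1)$. Let $e$ be the projection of $\bs z_k$ on the span of $\{\psi_i:i>T/2\}$. Then $\|e\|^{-2}=O_p(1/T)$. Also $e'Ke\le C\|e\|^2$, so $\E(e'P_k^{-1}e\mid\bs z_k)\le C\nu\|e\|^2$. The Cauchy--Schwarz inequality gives $\|e\|^4\le Q_k\,e'P_k^{-1}e$, and hence $Q_k^{-1}=O_p(\nu/T)$. Since $\bs z_k'P_kY_k=o_p(T/\nu)$, the first claim follows.
\end{proof}

\subsection{Proof of the positive results}

Here we prove Theorem \ref{t:one}(a), Theorem \ref{t:two}(b)--(d) and Theorem \ref{t:three}. In all these cases $N_\mu\asymp N$ and $D\ge c\ell^{1+1/\rho}$. Moreover, either Assumption \ref{a:nc} holds or $s\to1$. Proposition \ref{p:ridge} thus gives $\min_{k\le q_1}|\beta_k^*|\ge cs$ w.p.a.1. Let $\hat t=\lambda_1/(2s^\rho)$. Then, w.p.a.1, $\hat t\asymp t_1$ and $\|w_X\|\le C\hat t$. By Lemma \ref{l:gamma}, $\|w_Z\|=O_p(t_2)$.

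\emph{The relevant variables.} Lemma \ref{l:V}(a) gives
\begin{equation}\label{eq:bias}
\tilde\beta-\hat\beta^{\rm ols}=O_p\Big(\frac{t_1+t_2}{T^2}\Big),\qquad\tilde\gamma-\hat\gamma^{\rm ols}=O_p\Big(\frac{t_1}{T^2}+\frac{t_2}T\Big).
\end{equation}
Least squares is consistent, so $\tilde\theta=_s\theta_0(1)$ w.p.a.1 under both choices of $(t_1,t_2)$.

\emph{The irrelevant stationary variables.} The first $q_1$ columns of $F$ have length $O_p(T^{-1})$ and the others have length $O_p(T^{-1/2})$. The matrix $F$ is independent of $\bs z_j$ for $j>q_2$. Apply the Gaussian maximal inequality to each column of $F$, and then Lemma \ref{l:gamma}, to obtain
\[
\max_{j>q_2}\frac{|\bs z_j'Fw|\,|\gamma_j^*|^\rho}{\lambda_2}=O_p\left(\frac{t_1/T+t_2/\sqrt T+\sqrt T}{t_2}\left\{\epsilon_T^2(\log T)^{1+1/\rho}\right\}^{\rho/2}\right).
\]
Under the reference tuning the fraction on the right is $O(T^{-1/4})$. In Theorem \ref{t:three} it is $O(1/\delta_T)$, and $\epsilon_T^2=\nu/T^2$ for large $T$. In both cases \eqref{eq:kz} holds strictly w.p.a.1.

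\emph{The irrelevant integrated variables.} Define
\[
S=\max_{j>q_1}|\eta_j'w/\hat t|\,|\beta_j^*/s|^\rho.
\]
By Lemma \ref{l:kkt}, sign recovery implies $S\le1$. Outside an event of vanishing probability, $S<1$ implies sign recovery by the unique minimizer.

The derivative $\dot g$ of the path satisfies $\|\dot g(s)\|\le C$. The deterministic numbers $\bar g_j=(\int_0^1\dot g_j^2)^{1/2}$ therefore satisfy $\sum_j\bar g_j^2\le C$ and
\begin{equation}\label{eq:holder}
|g_j(s)-g_j(\tilde s)|\le|s-\tilde s|^{1/2}\bar g_j.
\end{equation}
For $j>q_1$ we have $g_j(1)=0$. Proposition \ref{p:ridge} gives, w.p.a.1 for all such $j$,
\begin{equation}\label{eq:env}
|\beta_j^*/s|^\rho\le(1-s)^{\rho/2}\bar g_j^\rho+C(\ell/D)^{\rho/2}.
\end{equation}
By \eqref{eq:s} and Lemma \ref{l:V}(d),
\begin{equation}\label{eq:max}
\max_{j>q_1}\|\eta_j\|\,|\beta_j^*/s|^\rho=O_p\left(\min(1,n_1/N)^\rho+(\ell^{1+1/\rho}/D)^{\rho/2}\right).
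\end{equation}
If $\Sigma^\infty_{21}=0$, then $\bar g_j=0$ for $j>q_1$, and the first term on the right can be dropped.

\begin{proof}[Proof of theorems \ref{t:one}(a), \ref{t:two}(d) and \ref{t:three}]
Under the reference tuning $w/\hat t=O_p(1)$. In Theorems \ref{t:one}(a) and \ref{t:two}(d), \eqref{eq:max} and the remark after it give $S=o_p(1)$. In Theorem \ref{t:three}, $w/\hat t=O_p(1/\delta_T)$ and $D=n_1$ for large $T$. The condition on $\delta_T$ again gives $S=o_p(1)$, and the equivalence with least squares follows from \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:two}(b)]
The last $q_2+1$ entries of $w/\hat t$ are $o_p(1)$. By \eqref{eq:env} and \eqref{eq:max}, there is a constant $C_1$ with
\[
S\le C_1\max_{j>q_1}(\bar g_j^\rho+\ell^{-1/2})\|b_j\|+o_p(1).
\]
Let $\mathcal C$ be the set of arrays $(b_j)_{j>q_1}$ for which the first term on the right is at most $1/2$. This set is deterministic and symmetric about the origin. The argument for Lemma \ref{l:V}(d), applied to the centered variables, gives
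\[
\E\Big[\max_{j>q_1}(\bar g_j^\rho+\ell^{-1/2})\|b_j-\bar b_j\|\ \Big|\ \mathcal F\Big]\le C\|V_{11}\|^{1/2}.
\]
So for a small fixed $\delta>0$, $\Pr((b_j-\bar b_j)_j\in\mathcal C\mid\mathcal F)\ge1/2$ whenever $\|V_{11}\|\le\delta$. By Lemma \ref{l:V}(b) there is $\delta_0>0$ such that the event $\delta_0I\preceq V_{11}\preceq\delta I$ has probability bounded away from zero for large $T$.

For $G\sim N(0,\Omega)$, a vector $\bar b$ and a symmetric set $\mathcal C$, a change of variables gives the standard shift inequality
\[
\Pr(\bar b+G\in\mathcal C)=e^{-\bar b'\Omega^{-1}\bar b/2}\,\E\left[\cosh(\bar b'\Omega^{-1}G)1_{\{G\in\mathcal C\}}\right]\ge e^{-\bar b'\Omega^{-1}\bar b/2}\Pr(G\in\mathcal C).
\]
Apply it with $\Omega=\tilde\Sigma\otimes V_{11}$ and $\bar b=(\bar b_j)_j$. On the event just described, $\Pr((b_j)_j\in\mathcal C\mid\mathcal F)\ge e^{-C/\delta_0}/2$. Hence $\liminf\Pr(S<1)>0$.
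\end{proof}

\begin{proof}[Proof of theorem \ref{t:two}(c)]
Now $s\to0$ in probability, $g_j(0)=m_j$, and $w/\hat t\to(\bar w',0')'$ in probability. By Proposition \ref{p:ridge} and \eqref{eq:holder}, w.p.a.1 for all $j$,
\[
\big||\beta_j^*/s|^\rho-|m_j|^\rho\big|\le s^{\rho/2}\bar g_j^\rho+C(\ell/D)^{\rho/2}.
\]
Lemma \ref{l:V}(d) yields $S=\max_{q_1<j\le n_1}|m_j|^\rho|\bar w'b_j|+o_p(1)$. Since $\sum_jm_j^2<\infty$, the same lemma shows that the terms with $j>k$ are negligible when first $T\to\infty$ and then $k\to\infty$.

Given $B$, the terms of the supremum in \eqref{eq:limit} are absolute values of Gaussian variables, and their moments of order $2/\rho$ are summable. They therefore tend to zero almost surely. By Lemma \ref{l:V}(c), $S$ converges in law to that supremum. Each term either vanishes or has a continuous law, so the supremum has no atom at one. This proves \eqref{eq:limit}.
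\end{proof}

\subsection{Proof of theorem \ref{t:two}(a)}

Since $N_\mu\le N$, the result is the following lemma with $\bar N=\max(N,1)$.

\begin{lemma}\label{l:fail}
Let $1\le\bar N=o(\ell^{1+1/\rho})$. W.p.a.1, no triple $(\mu,\lambda_1,\lambda_2)$ with $N_\mu\le\bar N$ recovers the signs.
\end{lemma}

\begin{proof}
The values of $\mu$ in question are those with $\nu\ge\nu_*=\max(\nu_0,n_1T^2/\bar N^2)$. Define the $\mathcal F$-measurable quantities
\[
\bar P=(\tr(\Sigma)K+R)^{-1},\qquad\phi_\mu=\nu T^{-2}\bar PY.
\]
On $\mathcal E$ we have $\bar P\asymp(n_1K+\nu I)^{-1}$, and both $\|P\|$ and $\|\bar P\|$ are at most $C/\nu$.

\emph{Step 1: reduction to finitely many linear forms.} A Gaussian moment calculation gives
\[
\E\|XX'-\tr(\Sigma)K\|_F^2=\tr(\Sigma^2)\{\tr(K^2)+(\tr K)^2\}\le Cn_1T^4.
\]
By the resolvent identity, $\sup_{\nu\ge\nu_*}\nu\|P-\bar P\|=O_p(\bar N^2/\sqrt{n_1})$. Next,
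\[
\frac{d(\nu\bar P)}{d\mu}=\bar P\left(\tr(\Sigma)K+\alpha ZZ'-\nu_0I\right)\bar P.
\]
As a function of $1/\nu$, the matrix $\nu\bar P$ is therefore Lipschitz with constant $C(n_1T^2+\nu_0)\le C\bar N^2\nu_*$.

Let $\Phi$ consist of the $n_1$ vectors $\phi_\mu$ with $1/\nu=k/(n_1\nu_*)$, $k=1,\dots,n_1$. We have $\|Y\|=O_p(T)$, and Gaussian concentration gives $\max_j\|\bs x_j\|=O_p(T\sqrt\ell)$. Since $\bar N$ is at most a power of $\ell$, w.p.a.1 every $\mu$ in question has some $\phi\in\Phi$ with
\begin{equation}\label{eq:lin}
\max_{j\le n_1}\left|\nu T^{-2}\beta_j^*-\bs x_j'\phi\right|\le n_1^{-1/4}.
\end{equation}

\emph{Step 2: the size of a relevant coefficient.} Fix $\varepsilon>0$; constants may now depend on it. For $e\in\{Y,\bs x_1\}$, the vector with entries $\hat e_i=\psi_i'e/\sqrt{\kappa_i}$ is centered Gaussian with covariance $\asymp I$. Sum the chi-square tail bounds over $k$. With probability at least $1-\varepsilon$, we get $\sum_{i\le k}\hat e_i^2\asymp k$ for all $k\le T$ and both choices of $e$. On this event and $\mathcal E$, summation by parts gives
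\[
\nu T^{-2}e'\bar Pe\asymp\sum_{i\le T}\frac{1}{N_\mu^2+i^2}\asymp\frac1{1+N_\mu}.
\]
Using the Cauchy--Schwarz inequality and $\|\bar P\|\le C/\nu$, we deduce
\[
Y'\phi_\mu\ge\frac c{1+N_\mu},\qquad|\bs x_1'\phi_\mu|\le\frac C{1+N_\mu},\qquad\|\phi_\mu\|^2\le\frac C{T^2(1+N_\mu)}.
\]
Split $Y$ into its projection on $\psi_1,\dots,\psi_k$ and the remainder. By \eqref{eq:abel} the remainder has squared length at most $CT^2/k$, and it vanishes if $k\ge T$. Hence, for every integer $k\ge1$,
\[
\frac c{1+N_\mu}\le C\sqrt k\,\|\phi_\mu\|_K+\frac C{\sqrt{k(1+N_\mu)}}.
\]
Taking $k$ to be a large multiple of $1+N_\mu$ gives $\|\phi_\mu\|_K\ge c(1+N_\mu)^{-3/2}$. Therefore
\begin{equation}\label{eq:signal}
\|\phi\|_K\ge c\bar N^{-3/2},\qquad|\bs x_1'\phi|\le C\sqrt{\bar N}\,\|\phi\|_K\qquad\mbox{for all }\phi\in\Phi.
\end{equation}

\emph{Step 3: an irrelevant variable that is large in two directions.} Let $G_1,G_2$ be jointly Gaussian standard variables with any correlation, and let $c_1,c_2$ be any real numbers. For $t=\sqrt\ell/4$ and large $n_1$,
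\begin{equation}\label{eq:pair}
\Pr(|G_1+c_1|\ge t,\ |G_2+c_2|\ge t)\ge n_1^{-1/2}.
\end{equation}
To see this, change a sign if necessary so that the correlation is non-negative. Then $G_1,G_2=a_+G_+\pm a_-G_-$, with $G_\pm$ independent standard normal and $a_+\ge1/\sqrt2$. Given $G_-$, the excluded values of $G_+$ form two intervals, each shorter than $3t$. They leave a subset of $[-4t,4t]$ of length at least $2t$. Its probability is at least $2te^{-8t^2}/\sqrt{2\pi}$, which exceeds $n_1^{-1/2}$ for large $n_1$.

Recall that $\tilde\Sigma\succeq\tau_*I$. Given $\mathcal F$, the columns $\bs x_j$, $j>q_1$, thus have the law of $\bar{\bs x}_j+\sqrt{\tau_*}\tilde{\bs x}_j$, where the $\tilde{\bs x}_j$ are independent $N(0,K)$ vectors, independent of $(\bar{\bs x}_j)_j$. Take a $(1/\ell)$-net of the unit sphere of $\R^{q+1}$ with at most $(3\ell)^{q+1}$ points. For $a$ in the net and $\phi\in\Phi$, both $FV^{-1/2}a$ and $\phi/\|\phi\|_K$ have unit $K$-norm. Condition also on $(\bar{\bs x}_j)_j$ and apply \eqref{eq:pair} to the inner products of $\bs x_j/\sqrt{\tau_*}$ with these two vectors. The probability that some pair $(a,\phi)$ has no successful index $j$ is at most
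\[
n_1(3\ell)^{q+1}\exp\{-(n_1-q_1)/\sqrt{n_1}\}\to0.
\]
Since $\max_j\|V^{-1/2}\eta_j\|=O_p(\sqrt\ell)$, the bound extends from the net to the sphere. So w.p.a.1, for every $\phi\in\Phi$ and every $w\in\R^{q+1}$, there is $j>q_1$ with
\begin{equation}\label{eq:both}
|\bs x_j'\phi|\ge c\sqrt\ell\,\|\phi\|_K,\qquad|\eta_j'w|\ge c\sqrt{\ell\,w'Vw}.
\end{equation}

\emph{Step 4: violation of the KKT conditions.} By Lemma \ref{l:V}(b), $V\succeq cI$ with probability at least $1-\varepsilon$ for large $T$. Work on the intersection of all the events above, and suppose that some triple with $N_\mu\le\bar N$ recovers the signs. Take $\phi$ from \eqref{eq:lin}, the vector $w$ from Lemma \ref{l:kkt}, and $j$ from \eqref{eq:both}. By \eqref{eq:signal}, the error in \eqref{eq:lin} is $o(\|\phi\|_K)$. Hence $|\beta_j^*|/|\beta_1^*|\ge c\sqrt{\ell/\bar N}$. Also $\|w\|\ge\lambda_1|\beta_1^*|^{-\rho}/2$. It follows that
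\[
|\eta_j'w|\,|\beta_j^*|^\rho\ge c\lambda_1\left(\ell^{1+1/\rho}/\bar N\right)^{\rho/2},
\]
which contradicts \eqref{eq:kx} for large $T$. The probability of recovery is therefore at most $2\varepsilon+o(1)$, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Proof of theorem \ref{t:one}(b)}

\begin{proof}
Lemma \ref{l:fail} with $\bar N=\ell$ disposes of all $\mu$ with $N_\mu\le\ell$. For the other values, $N_\mu\le N=O(n_1)$. So $D_\mu\asymp N_\mu$, and by \eqref{eq:s} there is $c_0>0$ such that $s_\mu\le1-c_0$ on $\mathcal E$.

\emph{Step 1: the path stays off the true support.} We claim that there is a fixed finite set $J$ of irrelevant indices such that, for large $n_1$,
\begin{equation}\label{eq:J}
\max_{j\in J}|g_j(s)|\ge c\qquad\mbox{for all }0\le s\le1-c_0.
\end{equation}
If not, there are dimensions tending to infinity, and values of $s$, along which $g_j(s)\to0$ for each fixed $j>q_1$. Pad the vectors $g(s)$ with zeros; they are bounded in the space of square-summable sequences. Along a subsequence, $s\to s^\circ<1$ and $g(s)$ converges weakly to a vector supported on the first $q_1$ coordinates. Call those coordinates $g^\circ$.

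Pass to the limit in each row of the identity $(1-s)g(s)=\Sigma(\beta_0-sg(s))$. With $\beta^\circ=\beta_0(1)-s^\circ g^\circ$, we get
\[
\Sigma_{11}\beta^\circ=(1-s^\circ)g^\circ,\qquad\Sigma^\infty_{21}\beta^\circ=0.
\]
The first equation gives $\{s^\circ\Sigma_{11}+(1-s^\circ)I\}\beta^\circ=(1-s^\circ)\beta_0(1)$. The second then contradicts Assumption \ref{a:link}.

\emph{Step 2: uniformity in the ridge parameter.} For each integer $i$ with $\lfloor\ell\rfloor\le i\le N$, define $\mu_i$ by $N_{\mu_i}=i$, and write $s_i=s_{\mu_i}$. Let $J_+=J\cup\{1\}$. By \eqref{eq:zeta}, $Y'PY\le2\beta_0'H\beta_0+Cs$. Apply Markov's inequality to the two bounds of Lemma \ref{l:ridge}, with $p=8$ in the first. On $\mathcal E$, except with conditional probability $Ci^{-3/2}$, we have at $\mu=\mu_i$
\[
|\beta_j^*/s_i-g_j(s_i)|\le i^{-1/4},\qquad\bs x_j'P\bs x_j+Y'PY\le s_ii^{3/4},\qquad j\in J_+.
\]
The exceptional probabilities sum to $o(1)$, so these bounds hold for all $i$ w.p.a.1.

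If $i\le N_\mu<i+1$, then $0\le\mu_i-\mu\le3\nu_\mu/i$. The matrices $P(\mu)$ and $P(\mu_i)$ commute, and
\[
0\preceq P(\mu)-P(\mu_i)=(\mu_i-\mu)P(\mu)P(\mu_i)\preceq(C/i)P(\mu_i).
\]
By the Cauchy--Schwarz inequality, $|\beta_j^*(\mu)-\beta_j^*(\mu_i)|\le Cs_ii^{-1/4}$ for $j\in J_+$. Combine this with \eqref{eq:J} and $|g_1(s)|\le C$. There is then a constant $c_1>0$ such that, w.p.a.1,
\begin{equation}\label{eq:ratio}
\max_{j\in J}|\beta_j^*(\mu)|\ge c_1|\beta_1^*(\mu)|\qquad\mbox{for all $\mu$ with }N_\mu\ge\ell.
\end{equation}

\emph{Step 3: an event on which no tuning works.} The entries of $w$ always have the fixed signs $(\sgn(\theta_0(1))',1)'$. Let $\mathcal B$ be the event that, for every $j\in J$, all entries of $\eta_j$ have these signs and exceed $2c_1^{-\rho}$ in absolute value.

By Lemma \ref{l:V}(b), for large $T$ the matrix $V$ lies in a fixed compact set of positive definite matrices with probability at least $1/2$. By \eqref{eq:eta}, the conditional law of $(\eta_j)_{j\in J}$ then belongs to a compact family of non-degenerate Gaussian laws in a fixed dimension. Hence $\liminf\Pr(\mathcal B)>0$.

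Suppose that $\mathcal B$ and \eqref{eq:ratio} hold, and that a triple with $N_\mu\ge\ell$ recovers the signs. Let $j\in J$ attain the maximum in \eqref{eq:ratio}. All summands of $\eta_j'w$ are positive. Keeping only the first,
\[
|\eta_j'w|\,|\beta_j^*|^\rho\ge2c_1^{-\rho}\,\frac{\lambda_1}{2|\beta_1^*|^\rho}\,|\beta_j^*|^\rho\ge\lambda_1,
\]
which contradicts \eqref{eq:kx}. Therefore $\pi_T\le1-\Pr(\mathcal B)+o(1)$, and $\limsup\pi_T<1$.
\end{proof}

\end{document}
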